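# Sharp complexity bounds for inexact scale-splitting iteration methods for solving complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scale-splitting methods reduce $(W+iT)x=b$ to real positive definite systems, which are usually solved only up to a relative Euclidean residual $\eta_k$. We determine how much inner accuracy is needed in the worst case when this test is all that is known about the inner solver. We treat residual-correction methods whose inner matrices are real definite combinations of $W$ and $T$. Scales and tolerances may be adaptive, Krylov acceleration is arbitrary, and the number of steps is bounded independently of the dimension. Let $\sigma(W^{-1}T)\subset[\mu_1,\mu_2]$, and let the inner matrix at the central scale have condition number at most $\kappa$. As $\kappa\to\infty$ and $\varepsilon\to0$, the least value of $\sum_k\ln(1/\eta_k)$ that guarantees a relative energy error $\varepsilon$ is asymptotic to
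$$\frac{\ln\kappa\,\ln(1/\varepsilon)}{2\ln(1/q)},\qquad q=\tan\frac{\arctan\mu_2-\arctan\mu_1}{4}.$$
The inexact generalized double steps scale-SOR method attains this value. At a fixed tolerance, no method of the class has a worst-case rate independent of $\kappa$ unless it also uses polynomial smoothing, and we determine the trade-off with smoothing. For methods with the central scale only and no smoothing, the bound persists for Galerkin inner solvers.

*Keywords:* Complex symmetric linear systems, Inexact iteration, Inner tolerance, Lower bound, Blaschke product

*MSC:* 65F10, 65F08, 65Y20

## 1. Introduction

This paper concerns the linear system
$$Ax\equiv(W+iT)x=b, \tag{1}$$
in which $W,T\in\mathbb R^{n\times n}$ are symmetric, $W\succ0$, $T\succeq0$ and $0\ne b\in\mathbb C^n$.

Following the Hermitian and skew-Hermitian splitting (HSS) method [4], many iterations for (1) have been built from solves with real combinations of $W$ and $T$. Examples are the PMHSS method with $V=W$ [3], the preconditioned GSOR method [13], the scale-splitting method [14], the CRI method [21], the double-step scale method [22] and the square block preconditioner discussed in [2]. Huang, Wang, Xu and Cui [16] combined two scales with successive overrelaxation. The inexact form of their generalized double steps scale-SOR (GDSSOR) method is the following.

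**The IGDSSOR iteration method.** Choose $\alpha,\beta,\omega>0$. For $k=0,1,\dots$, put $x^{(k+1)}=x^{(k)}+\omega z$ and $y^{(k+1)}=y^{(k)}+\omega z'$, where
$$\begin{cases}(\alpha W+T)z\approx(\alpha-i)b-(\alpha W+T)x^{(k)}+i(W-\alpha T)y^{(k)},\\ (W+\beta T)z'\approx(1-\beta i)b-(W+\beta T)y^{(k)}+i(\beta W-T)x^{(k+1)}.\end{cases} \tag{2}$$

In computations, $Mz\approx r$ means that
$$\|r-Mz\|_2\le\eta\|r\|_2. \tag{3}$$

With exact solves, the convergence factors of these methods depend only on the spectrum of $W^{-1}T$. They are therefore insensitive to the ill-conditioning caused by mesh refinement. One wants to keep this property under (3), and the iteration counts in [16], obtained with $\eta=10^{-2}$, hardly change with the mesh. However, the convergence result [16, Theorem 5.1] uses a norm and a tolerance that depend on the matrices. The standard perturbation argument needs $\eta$ of order $\kappa^{-1/2}$, where $\kappa$ is the inner condition number.

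We ask whether any outer method can do better. It might use more scales, Krylov acceleration, or a better schedule of tolerances.

Earlier work analyzes particular outer methods:

- Chebyshev and Richardson iterations [9, 10];
- the HSS iteration [4, 5];
- conjugate gradients with inexact preconditioning [11, 18];
- inexact Krylov methods [20].

Giladi, Golub and Keller [9] optimized the tolerances of the Chebyshev iteration, and we take the cost $\sum_k\ln(1/\eta_k)$ from them. Recently, Güttel and Nyman [12] obtained sharp bounds for flexible GMRES under an inner residual assumption, and Higgins, Reed and Szyld [15] compared inexact implementations of Widlund's method. Lower bounds for whole classes of solvers are known when exact matrix-vector products are counted [7, 8, 17]. We know of no such bound for inner solves governed by (3).

We prove one, with the sharp leading constant. For the class of methods defined in Section 2, a relative energy error $\varepsilon$ costs
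$$\sum_k\ln\frac1{\eta_k}=(1+o(1))\,\frac{\ln\kappa}{2\ln(1/q)}\,\ln\frac1\varepsilon$$
in the worst case over systems and over inner solvers satisfying (3). Here $q^2$ is the optimal convergence factor of the exact GDSSOR method with the scales recommended in [16]. The IGDSSOR method with these scales and a tolerance of order $\kappa^{-1/2}$ attains the bound. Thus further scales, full orthogonalization and varying tolerances gain nothing to leading order.

The main difficulty is the free choice of scales. A solve at a new scale reaches every coordinate of the usual tridiagonal hard instance [17], so its progress cannot be measured by the support of the iterates. We instead construct an analytic function orthogonal to all inner solutions, and control the construction by a determinant. The use of Blaschke products comes from the theory of rational Krylov methods; see, for example, [6]. The counting argument is related to the log-determinant potentials of online learning [1].

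Section 2 defines the methods, and Section 3 proves the lower bound. Section 4 gives the optimal parameters and the main theorem. Section 5 treats inner solvers with additional structure, and Section 6 concludes.

Throughout, $\sigma(\cdot)$ is the spectrum, $\kappa(\cdot)$ is the spectral condition number, $\|\cdot\|$ is the Euclidean or Hilbert norm, and $\|v\|_H^2=\langle Hv,v\rangle$. Arithmetic is exact.

## 2. The inexact multi-scale (IMS) iteration methods

Fix $0\le\mu_1<\mu_2<\infty$ and put
$$\theta=\tfrac12(\arctan\mu_1+\arctan\mu_2),\qquad \Delta=\arctan\mu_2-\arctan\mu_1,$$
$$H=\cos\theta\,W+\sin\theta\,T,\qquad S=\cos\theta\,T-\sin\theta\,W.$$
Then $A=e^{i\theta}(H+iS)$. We call $H$ the matrix of the *central scale*.

An eigenvalue $\tan\psi$ of $W^{-1}T$ corresponds to the eigenvalue $\tan(\psi-\theta)$ of $H^{-1}S$. Hence the conditions $W\succ0$ and $\sigma(W^{-1}T)\subset[\mu_1,\mu_2]$ are equivalent to
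$$H\succ0,\qquad -sH\preceq S\preceq sH,\qquad s=\tan(\Delta/2)<1. \tag{4}$$
Let $\mathcal P(\kappa)$ be the set of systems (1), of any order, that satisfy (4) and $\kappa(H)\le\kappa$.

For $u>0$, let $Q(u)=u/(1+\sqrt{1+u^2})$. This is the root in $(0,1)$ of $2Q/(1-Q^2)=u$. We write
$$q=Q(s)=\tan(\Delta/4),\qquad\text{so that}\quad Q(cs)\ge cq\quad(0<c\le1). \tag{5}$$

For $0\le\psi\le\pi/2$ we have $|\psi-\theta|\le(\pi-\Delta)/2$ and
$$\cos\psi\,W+\sin\psi\,T=\cos(\psi-\theta)H+\sin(\psi-\theta)S.$$
So every nontrivial nonnegative combination of $W$ and $T$ is a positive multiple of some $H+\tau S$ with $|\tau|\le1/s$.

**The IMS iteration methods.** Start with $\mathcal V=\{0\}$, and at all times let
$$\mathcal U=\operatorname{span}\{b,\bar b\}+W\mathcal V+T\mathcal V.$$
Perform steps of the following two kinds, in any order.

1. *Inner solve.* Choose a real scale $\tau$ with $|\tau|\le1/s$, a tolerance $\eta\in(0,1)$, and finitely many vectors $r\in\mathcal U$. For each $r$, receive an answer $z$ satisfying (3) with $M=H+\tau S$. Add $z$ and $\bar z$ to $\mathcal V$.
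2. *Smoothing step.* Replace $\mathcal V$ by $\mathcal V+\mathcal U$.

Finally, return a vector $\tilde x\in\mathcal V$.

All choices may depend on $\mu_1,\mu_2,\kappa,\varepsilon$ and on the inner products of the vectors computed so far. The number of steps must have a bound independent of $n$, since otherwise a method could simply exhaust $\mathbb C^n$. We denote the number of inner solves by $N$ and the number of smoothing steps by $m$. The *inner cost* is
$$D=\sum_{k=1}^N\ln\frac1{\eta_k}.$$
It is proportional to the total number of digits requested from the inner solver. Additional right-hand sides in one solve, and products of $W$ and $T$ with vectors of $\mathcal V$, are free.

**Remark 2.1.** With $m=0$, the class contains (2) for all parameters and the correction forms of the methods cited above from [2, 3, 13, 14, 21, 22], all started from zero. It also contains their accelerations by Chebyshev iteration, flexible GMRES [19], or projection onto $\mathcal V$. Smoothing steps add polynomial preconditioning and unpreconditioned Krylov steps. The class excludes shifts by the identity, as in HSS. It also excludes using an inner solution itself as an inner right-hand side.

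The hard instances are easiest to describe in a Hilbert space with a conjugation. An operator is called real if it commutes with the conjugation.

**Lemma 2.1.** *Let $H,S$ be bounded real self-adjoint operators satisfying (4), with $\sigma(H)\subset[c,c\kappa]$ for some $c>0$. Every run of an IMS method on such a system is also a run on a system in $\mathcal P(\kappa)$, with the same $D$, the same $m$ and the same relative error in the $H$-norm.*

**Proof.** Let $\mathcal X$ be a finite-dimensional subspace, closed under conjugation, that contains $x$ and the final spaces $\mathcal V$ and $\mathcal U$. Compress $H$ and $S$ to $\mathcal X$. In a real orthonormal basis the compressions are real symmetric matrices, and they inherit (4) and the spectral bounds.

The products $Hv$ and $Sv$ are unchanged for $v\in\mathcal V$. Hence all inner residuals and all inner products seen by the method are unchanged. Finally, $x$ solves the compressed system, and the $H$-norm on $\mathcal X$ is unchanged. ■

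## 3. A lower bound for the IMS iteration methods

We first describe a system and an inner solver, and then prove three lemmas about them. Fix $0<\delta<1$ and $\kappa_1>1$.

Let $\mathcal E=\mathcal E_0\oplus\mathcal E_1\oplus\cdots$, where $\mathcal E_0=\mathbb Ce_0$ and $\mathcal E_k=\ell^2$ for $k\ge1$. Let $\Pi$ be the orthogonal projection of $\mathcal E$ onto $\mathcal E_0^\perp$. Let $\mathcal H$ be the Hardy space of series
$$F(\zeta)=\sum_{j\ge0}c_j\zeta^j,\qquad c_j\in\mathcal E,\qquad\|F\|^2=\sum_j\|c_j\|^2<\infty.$$
Conjugation acts on the coefficients, and vectors of $\mathcal E$ are identified with constant functions. We write $\mathcal H_k$ for the functions with values in $\mathcal E_0\oplus\dots\oplus\mathcal E_k$, and $\mathbb H$ for the scalar Hardy space. Multiplication by $\zeta$ is denoted by $Z$.

Define
$$HF=\kappa_1F-(\kappa_1-1)\Pi F(0),\qquad S=\frac{(1-\delta)s}{2}H^{1/2}(Z+Z^*)H^{1/2},\qquad b=e_0. \tag{6}$$
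Thus $H$ equals $1$ on the constants in $\mathcal E_0^\perp$ and equals $\kappa_1$ on their orthogonal complement. Condition (4) holds, and each $\mathcal H_k$ reduces $H$ and $Z$.

For $k\ge1$, fix a real isometry $R_k:\mathcal H_{k-1}\to\mathcal E_k$. Given scales $\tau_k$ and tolerances $\eta_k$, put $\varrho_k=\eta_k^{-2}-1$ and define $B_k:\mathcal H_{k-1}\to\mathcal H_k$ by
$$B_kr=(1-\eta_k^2)(H+\tau_kS)^{-1}\bigl(r+\varrho_k^{-1/2}R_kr\bigr). \tag{7}$$
Its residual is
$$r-(H+\tau_kS)B_kr=\eta_k^2r-\eta_k\sqrt{1-\eta_k^2}\,R_kr.$$
Since $R_kr\perp r$, this vector has norm $\eta_k\|r\|$. So $B_kr$ passes the test (3).

Starting from $\mathcal V_0=\{0\}$, set
$$\mathcal U_k=\mathbb Cb+H\mathcal V_k+S\mathcal V_k,\qquad\mathcal V_k=\mathcal V_{k-1}+B_k\mathcal U_{k-1}. \tag{8}$$
These are finite-dimensional subspaces of $\mathcal H_k$, closed under conjugation.

For $|a|<1$, let
$$L_a=(I-aZ^*)(I-aZ)=(1+a^2)I-a(Z+Z^*).$$
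For real $a$, let $\varphi_a(\zeta)=(\zeta-a)/(1-a\zeta)$. Multiplication by $\varphi_a$ is an isometry.

**Lemma 3.1.**

(i) *For real $a$ and $F\in\mathcal H$,*
$$L_a(\zeta F)=(\zeta-a)(1-a\zeta)F,\qquad(L_a^{-1}F)(0)=F(a).$$

(ii) *For each $k$ there is $a_k\in(-1,1)$ such that*
$$H+\tau_kS=(1+a_k^2)^{-1}H^{1/2}L_{a_k}H^{1/2},\qquad L_{a_k}\succeq\delta I.$$

(iii) *The vector $\hat x=H^{1/2}x$ is a nonzero multiple of $e_0/(1+ip\zeta)$, where $p=Q((1-\delta)s)\ge(1-\delta)q$.*

**Proof.** The first identity in (i) follows from $Z^*Z=I$. For a constant $\xi$ and any complex $a$ with $|a|<1$, direct calculation gives $L_a^{-1}\xi=\xi/(1-a\zeta)$. If $a$ is real, then $L_a$ is self-adjoint, and so
$$\langle L_a^{-1}F,\xi\rangle=\langle F,\xi/(1-a\zeta)\rangle=\langle F(a),\xi\rangle.$$
This is the second identity.

For (ii), choose $a_k$ with $2a_k/(1+a_k^2)=-\tau_k(1-\delta)s$. The right side has modulus at most $1-\delta$, and $\|Z+Z^*\|\le2$. Hence $L_{a_k}\succeq\delta I$.

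For (iii), observe that $H+iS=(1-p^2)^{-1}H^{1/2}L_{-ip}H^{1/2}$, and use (5). ■

The distance from $x$ to $\mathcal V_k$ will be estimated by means of the spaces
$$\mathcal N_k=\{F\in\mathcal H_k:\ \zeta^jF\perp H^{1/2}\mathcal V_k\ \text{ for all }j\ge0\}.$$
The next lemma gives two ways of passing from $\mathcal N_{k-1}$ to $\mathcal N_k$.

**Lemma 3.2.** *Let $F\in\mathcal N_{k-1}$ and $a=a_k$.*

(i) *There is $\xi\in\mathcal E_k$ with*
$$\|\xi\|^2\le\varrho_k\Bigl(\|\Pi F(a)\|^2+\frac{\|F\|^2}{\delta^2\kappa_1}\Bigr)$$
*such that $F+g\xi\in\mathcal N_k$ for every $g\in\mathbb H$ with $g(a)=1$.*

(ii) *$\varphi_aF\in\mathcal N_k$.*

**Proof.** Let $\mathcal M$ be the orthogonal sum of $\mathcal N_{k-1}$ and the space of all $\mathcal E_k$-valued functions in $\mathcal H$. It is closed, invariant under $Z$, and orthogonal to $H^{1/2}\mathcal V_{k-1}$. In particular, it is invariant under multiplication by $(1-a\zeta)^{-1}$.

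Since $H$ is the identity on $\mathcal E_k$, formula (7) shows that $H^{1/2}\mathcal V_k$ is spanned by $H^{1/2}\mathcal V_{k-1}$ and the vectors
$$y_r=L_a^{-1}\bigl(H^{-1/2}r+\varrho_k^{-1/2}R_kr\bigr),\qquad r\in\mathcal U_{k-1}.$$
We claim that
$$(\zeta-a)G\perp y_r\qquad(G\in\mathcal M,\ r\in\mathcal U_{k-1}). \tag{9}$$
Put $G_1=G/(1-a\zeta)\in\mathcal M$. By Lemma 3.1(i), $L_a^{-1}((\zeta-a)G)=\zeta G_1$. This function is orthogonal to all constants and to $H^{1/2}\mathcal V_{k-1}$. It is also orthogonal to $(Z+Z^*)H^{1/2}\mathcal V_{k-1}$, because
$$(Z+Z^*)\zeta G_1=(\zeta^2+1)G_1\in\mathcal M.$$
Now $R_kr$ is a constant, and
$$H^{-1/2}\mathcal U_{k-1}=\mathbb Ce_0+H^{1/2}\mathcal V_{k-1}+(Z+Z^*)H^{1/2}\mathcal V_{k-1}.$$
This proves (9). Taking $G=\zeta^jF/(1-a\zeta)$ gives (ii).

Since $\zeta^j-a^j$ is divisible by $\zeta-a$, relation (9) also shows that a function $G\in\mathcal M$ lies in $\mathcal N_k$ as soon as $G\perp y_r$ for all $r$. Choose
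$$\xi=-\varrho_k^{1/2}R_kH^{-1/2}L_a^{-1}F.$$
The operator $L_a$ does not mix the summands of $\mathcal E$, so Lemma 3.1(i) gives
$$\langle F+g\xi,y_r\rangle=\langle H^{-1/2}L_a^{-1}F,r\rangle+\varrho_k^{-1/2}g(a)\langle\xi,R_kr\rangle=0.$$
Finally, by the definition of $H$ and Lemma 3.1,
$$\|H^{-1/2}L_a^{-1}F\|^2\le\|\Pi(L_a^{-1}F)(0)\|^2+\frac{\|L_a^{-1}F\|^2}{\kappa_1}\le\|\Pi F(a)\|^2+\frac{\|F\|^2}{\delta^2\kappa_1}.$$
This proves (i). ■

Operation (i) preserves the inner product with $\hat x$ but increases the norm. Operation (ii) preserves the norm but decreases that inner product. We choose between them with the help of a determinant.

Let $\nu$ be a nonnegative measure with finite support in $(-1,1)$. With $h_a=1/(1-a\zeta)$, define the finite-rank operator $K_\nu\succeq0$ on $\mathbb H$ by
$$K_\nu g=\int g(a)h_a\,d\nu(a).$$
Put
$$d(\nu)=\det(I+K_\nu)\ge1,\qquad\lambda_\nu(a)=\min_{g(a)=1}\Bigl(\|g\|^2+\int|g|^2d\nu\Bigr).$$
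Thus $\lambda_\nu$ is a Christoffel function. We write $[a]$ for the unit point mass at $a$.

**Lemma 3.3.** *For $a\in(-1,1)$ and $c\ge0$,*
$$d(\nu+c[a])=d(\nu)\Bigl(1+\frac{c}{\lambda_\nu(a)}\Bigr),\qquad d(\varphi_a^2\nu)=d(\nu)\frac{1-a^2}{\lambda_\nu(a)}.$$

**Proof.** We have $g(a)=\langle g,h_a\rangle$ and $\langle K_\nu g,g\rangle=\int|g|^2d\nu$. Therefore
$$1/\lambda_\nu(a)=\langle(I+K_\nu)^{-1}h_a,h_a\rangle.$$
The first identity is now the determinant formula for a rank-one update.

Multiplication by $\varphi_a$ maps $\mathbb H$ isometrically onto $h_a^\perp$. Hence $I+K_{\varphi_a^2\nu}$ is unitarily equivalent to the compression of $I+K_\nu$ to $h_a^\perp$. Apply Cramer's rule in the finite-dimensional space spanned by $h_a$ and the range of $K_\nu$. It shows that this compression has determinant
$$d(\nu)\,\langle(I+K_\nu)^{-1}h_a,h_a\rangle/\|h_a\|^2.$$
Since $\|h_a\|^{-2}=1-a^2$, the second identity follows. ■

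**Theorem 3.1.** *Let $0<\delta<1$, $\delta^4\kappa_1>1$ and $\kappa_2\ge1$. For every IMS method there are a system in $\mathcal P(\kappa_1\kappa_2)$ and answers satisfying (3) for which*
$$\frac{\|x-\tilde x\|_H}{\|x\|_H}\ \ge\ \bigl((1-\delta)q\bigr)^{2D/\ln(\delta^4\kappa_1)}\;e^{-\delta^2D}\;\Bigl(\frac{\sqrt{\kappa_2}-1}{\sqrt{\kappa_2}+1}\Bigr)^m. \tag{10}$$
*The last factor is understood to be $1$ when $m=0$.*

**Proof.** We first treat the spaces (8), for arbitrary scales and tolerances. Put $\Lambda=\delta^4\kappa_1$, and note that $\prod_k(1+\varrho_k)=e^{2D}$.

*Step 1: a backward recursion.* Set $\nu_N=0$. For $k=N,\dots,1$, let $\lambda_k=\lambda_{\nu_k}(a_k)$ and
$$\nu_{k-1}=\begin{cases}\nu_k+\varrho_k\lambda_k[a_k],&\text{if }(1+\varrho_k)\lambda_k\le\Lambda\quad\text{(type I)},\\ \varphi_{a_k}^2\nu_k,&\text{otherwise}\quad\text{(type II)}.\end{cases}$$
By Lemma 3.3, the ratio $d(\nu_{k-1})/d(\nu_k)$ equals $1+\varrho_k$ for type I. For type II it is at most $1/\lambda_k<(1+\varrho_k)/\Lambda$. If $N_2$ indices are of type II, then
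$$1\le d(\nu_0)\le e^{2D}\Lambda^{-N_2},\qquad\text{so that}\qquad N_2\le\frac{2D}{\ln\Lambda}. \tag{11}$$

*Step 2: a forward recursion.* For $F\in\mathcal H$, write
$$\|F\|_\nu^2=\|F\|^2+\int\|\Pi F(a)\|^2d\nu(a).$$
Start with $F_0=\hat x\in\mathcal N_0$. Since $\Pi F_0=0$, we have $\|F_0\|_{\nu_0}=\|\hat x\|$.

If $k$ is of type II, put $F_k=\varphi_{a_k}F_{k-1}$. Then $F_k\in\mathcal N_k$ and $\|F_k\|_{\nu_k}=\|F_{k-1}\|_{\nu_{k-1}}$.

If $k$ is of type I, put $F_k=F_{k-1}+g\xi\in\mathcal N_k$, where $\xi$ comes from Lemma 3.2(i) and $g$ attains the minimum $\lambda_k$. The two summands take values in orthogonal subspaces, so
$$\|F_k\|_{\nu_k}^2=\|F_{k-1}\|_{\nu_k}^2+\lambda_k\|\xi\|^2\le\Bigl(1+\frac{\varrho_k\lambda_k}{\delta^2\kappa_1}\Bigr)\|F_{k-1}\|_{\nu_{k-1}}^2.$$
Here $\varrho_k\lambda_k\le\Lambda\varrho_k/(1+\varrho_k)\le\Lambda\ln(1+\varrho_k)$. The factor in parentheses is therefore at most $(1+\varrho_k)^{\delta^2}$.

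Multiplying these estimates gives $\|F_N\|\le e^{\delta^2D}\|\hat x\|$.

The $\mathcal E_0$-component of $F_N$ is $\Phi\hat x$, where $\Phi$ is the product of the $\varphi_{a_k}$ over the indices of type II. By Lemma 3.1(iii), taking the inner product with $\hat x$ evaluates the $\mathcal E_0$-component at $ip$, up to a constant factor. Hence $\langle F_N,\hat x\rangle=\Phi(ip)\|\hat x\|^2$. For real $a$,
$$|\varphi_a(ip)|^2=\frac{a^2+p^2}{1+a^2p^2}\ge p^2.$$
Since $F_N\perp H^{1/2}\mathcal V_N$, we conclude that
$$\min_{v\in\mathcal V_N}\|x-v\|_H\ \ge\ \frac{|\langle F_N,\hat x\rangle|}{\|F_N\|}\ \ge\ p^{N_2}e^{-\delta^2D}\|x\|_H. \tag{12}$$

*Step 3: smoothing steps.* Let $t=(\sqrt{\kappa_2}-1)/(\sqrt{\kappa_2}+1)$. On $\mathbb H$, put $J=(I-tZ)(I-tZ^*)$ and $w=1$. Then $\sigma(J)\subset[(1-t)^2,(1+t)^2]$, so $\kappa(J)\le\kappa_2$.

The space $\mathcal K_j=\operatorname{span}\{w,\dots,J^{j-1}w\}$ consists of polynomials of degree less than $j$, and so does its image under $I-tZ^*$. Moreover,
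$$\|f\|_J=\|(I-tZ^*)f\|,\qquad(I-tZ^*)J^{-1}w=\sum_{l\ge0}t^l\zeta^l.$$
It follows that
$$\min_{f\in\mathcal K_m}\|J^{-1}w-f\|_J\ge t^m\|J^{-1}w\|_J. \tag{13}$$

Run the given method on the system with data $H\otimes J$, $S\otimes J$ and $b\otimes w$. Its solution is $x\otimes J^{-1}w$. Answer the $k$th solve by applying $B_k\otimes J^{-1}$. On $\mathcal H_{k-1}\otimes\mathbb H$, the corresponding residual operator is $(I-(H+\tau_kS)B_k)\otimes I$, whose norm is $\eta_k$.

After $k$ solves and $j$ smoothing steps, the spaces of the method satisfy
$$\mathcal V\subset\mathcal V_k\otimes J^{-1}w+\mathcal H_k\otimes\mathcal K_j,\qquad\mathcal U\subset\mathcal U_k\otimes w+\mathcal H_k\otimes J\mathcal K_j.$$
Indeed, the first inclusion implies the second. The second, together with (8), shows that either kind of step preserves the first. In particular, every answer is defined and satisfies (3).

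The final error is thus $(x-v)\otimes J^{-1}w$, for some $v\in\mathcal V_N$, plus an element of $\mathcal H\otimes\mathcal K_m$. In the second factor, apply the $J$-orthogonal projection that annihilates $\mathcal K_m$. By (13), the relative error is at least $t^m\|x-v\|_H/\|x\|_H$. Now (11), (12) and $p\ge(1-\delta)q$ give (10), and Lemma 2.1 supplies a finite system. ■

## 4. The optimal choices for parameters and tolerances

We use (2) with
$$\beta=1/\alpha=\tan\theta,\qquad\omega=\frac2{1+\sqrt{1+s^2}}=1-q^2. \tag{14}$$
These are the values given by [16, Theorems 4.1 and 4.2] when $\mu_1$ and $\mu_2$ are the extreme eigenvalues. Both inner matrices are then multiples of $H$. With $u_{2k-1}=x^{(k)}$ and $u_{2k}=y^{(k)}$, the method becomes
$$u_{j+1}=u_{j-1}+\omega z_j,\qquad Hz_j\approx r_j=e^{-i\theta}b-Hu_{j-1}-iSu_j, \tag{15}$$
where $u_{-1}=u_0=0$.

We also allow $\ell\ge0$ minimal residual steps on $Hz=r_j$ before each solve. The remaining residual is passed to the inner solver, and $z_j$ is the sum of the two corrections. This uses $\ell$ smoothing steps per solve. The following estimate is a perturbation argument of the kind used by Golub and Overton [10].

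**Theorem 4.1.** *Let the system belong to $\mathcal P(\kappa)$, let $0<\vartheta\le1$, and suppose that all tolerances satisfy*
$$\eta\le\frac{(2\ell+1)q^2\vartheta^2}{8\sqrt\kappa}. \tag{16}$$
*Then $\|x-u_j\|_H\le\frac4\vartheta\bigl((1+\vartheta)q\bigr)^j\|x\|_H$ for all $j\ge0$.*

**Proof.** Let $C_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. With $y=\sqrt{\lambda/\|H\|}$, the function
$$P(\lambda)=\frac{(-1)^\ell C_{2\ell+1}(y)}{(2\ell+1)y}$$
is a polynomial of degree $\ell$ in $\lambda$. It satisfies $P(0)=1$ and $\sqrt\lambda\,|P(\lambda)|\le\|H\|^{1/2}/(2\ell+1)$ on $[0,\|H\|]$. The smoothed residual therefore has norm at most $\|H\|^{1/2}\|H^{-1}r_j\|_H/(2\ell+1)$. By (3) and (16), the vector $d_j=H^{-1}r_j-z_j$ satisfies
$$\|d_j\|_H\le\tfrac18q^2\vartheta^2\|H^{-1}r_j\|_H. \tag{17}$$

Put $X=s^{-1}H^{-1}S$, which is a self-adjoint contraction in the $H$-inner product. Write $x-u_j=(-iq)^jf_j$. We have
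$$H^{-1}r_j=(x-u_{j-1})+isX(x-u_j),\qquad\omega s=2q.$$
Thus (15) and (17) give
$$f_{j+1}=2Xf_j-f_{j-1}+g_j,\qquad\|g_j\|_H\le\tfrac18\vartheta^2\bigl(\|f_{j-1}\|_H+\|f_j\|_H\bigr).$$
The solution of this recurrence is
$$f_j=U_j(X)f_0-U_{j-1}(X)f_{-1}+\sum_{l=0}^{j-1}U_{j-1-l}(X)g_l,\qquad\|U_j(X)\|_H\le j+1.$$

Normalize $\|x\|_H=1$, so that $\|f_0\|_H=1$ and $\|f_{-1}\|_H=q$. The bound $\|f_l\|_H\le\frac4\vartheta(1+\vartheta)^l$ holds for $l=-1,0$. If it holds for all $l<j$, then
$$\|f_j\|_H\le2j+1+\vartheta\sum_{l=0}^{j-1}(j-l)(1+\vartheta)^l\le\frac2\vartheta(1+\vartheta)^j+\frac2\vartheta(1+\vartheta)^j.$$
The assertion follows by induction. ■

For $0\le\gamma<1/2$, let $D_\gamma(\kappa,\varepsilon)$ be the infimum of the worst-case inner cost over all IMS methods that

- use at most $\kappa^\gamma\ln(1/\varepsilon)$ smoothing steps, and
- guarantee $\|x-\tilde x\|_H\le\varepsilon\|x\|_H$ for all systems in $\mathcal P(\kappa)$ and all answers satisfying (3).

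Let $N_\gamma(\kappa,\varepsilon,\eta)$ be the least worst-case number of solves among such methods when every tolerance equals $\eta$. Our main result determines both quantities.

**Theorem 4.2.** *Fix $\mu_1<\mu_2$, $0\le\gamma<1/2$ and $0<\eta<1$. As $\kappa\to\infty$ and $\varepsilon\to0$, with no relation between the two,*
$$D_\gamma(\kappa,\varepsilon)\sim\frac{(1-2\gamma)\ln\kappa\,\ln(1/\varepsilon)}{2\ln(1/q)},\qquad N_\gamma(\kappa,\varepsilon,\eta)\sim\frac{(1-2\gamma)\ln\kappa\,\ln(1/\varepsilon)}{2\ln(1/\eta)\,\ln(1/q)}. \tag{18}$$
*The lower bounds hold as $\kappa\to\infty$ uniformly for $0<\varepsilon<1$. The first value is attained asymptotically by the IGDSSOR method with the parameters (14), with presmoothing if $\gamma>0$. The second is attained by the same method with iterative refinement of the inner solves.*

**Proof.** For the lower bounds, apply Theorem 3.1 with
$$\delta=1/\ln\kappa,\qquad\kappa_2=\kappa^{2\gamma}\ln^2\kappa,\qquad\kappa_1=\kappa/\kappa_2.$$
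For large $\kappa$, the last factor in (10) is at least $\exp(-3m/\sqrt{\kappa_2})\ge\varepsilon^{3/\ln\kappa}$. Taking logarithms gives
$$\Bigl(1-\frac3{\ln\kappa}\Bigr)\ln\frac1\varepsilon\le\Bigl(\frac{2\ln(1/q)-2\ln(1-\delta)}{(1-2\gamma)\ln\kappa-6\ln\ln\kappa}+\frac1{\ln^2\kappa}\Bigr)D.$$
This proves the lower bound for $D_\gamma$. The one for $N_\gamma$ follows from $D=N\ln(1/\eta)$.

For the upper bounds, fix $0<\vartheta\le1/10$, take $\ell=\lfloor\kappa^\gamma/2\rfloor$, and let $\eta'$ be the right side of (16). Then
$$\ln(1/\eta')=(\tfrac12-\gamma)\ln\kappa+O(1).$$
By Theorem 4.1, it suffices to perform
$$N=\Bigl\lceil\frac{\ln(4/(\vartheta\varepsilon))}{\ln(1/q)-\ln(1+\vartheta)}\Bigr\rceil$$
solves with tolerance $\eta'$. Since $q<\sqrt2-1$, we have $N\le2\ln(1/\varepsilon)$ for small $\varepsilon$, so the $N\ell$ smoothing steps are within the budget. The inner cost is $N\ln(1/\eta')$. As $\vartheta$ may be arbitrarily small, this proves the first formula.

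The residual of an inner solve lies in $\mathcal U$ and can be submitted again. Thus one solve with tolerance $\eta'$ can be replaced by $\lceil\ln\eta'/\ln\eta\rceil$ solves with tolerance $\eta$. This proves the second formula. ■

**Remark 4.1.** Suppose that there is no smoothing, and take $\kappa_2=1$ and $\delta=1/\ln\kappa$ in (10).

- For a fixed tolerance $\eta$, this bound and Theorem 4.1 show that the best worst-case convergence factor per solve is
$$1-(2+o(1))\frac{\ln(1/q)\ln(1/\eta)}{\ln\kappa}.$$
- If all tolerances are at least $\kappa^{-c}$, the worst-case factor is at least $q^{2c+o(1)}$. Hence the factor $q$ of the exact method cannot be retained for any $c<1/2$.

**Remark 4.2.** The factor $\ln\kappa$ needs both the Euclidean test and noncommuting matrices. A test in the $H^{-1}$-norm gives (17) with a tolerance independent of $\kappa$. If $WT=TW$, then $X$ is also a self-adjoint contraction for the norm $\|H\,\cdot\,\|$. The proof of Theorem 4.1 then works in that norm with $\ell=0$ and $\eta\le q^2\vartheta^2/8$. The matrices in Examples 6.1, 6.2 and 6.4 of [16] commute, so these examples cannot display the loss.

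## 5. Galerkin and linear inner solvers

The solver (7) may increase the energy norm of the inner error. The conjugate gradient method never does so, because its iterates satisfy
$$\langle r-Hz,z\rangle=0. \tag{19}$$
For methods that use only the central scale, such as (15), this additional property does not change the answer.

**Theorem 5.1.** *Let $0<\delta<1$ and $\delta^2\kappa>1$. For every IMS method with all $\tau_k=0$ and $m=0$, there are a system in $\mathcal P(\kappa)$ and answers satisfying both (3) and (19) for which*
$$\frac{\|x-\tilde x\|_H}{\|x\|_H}\ge\bigl((1-\delta)^2q\bigr)^{1+2D/\ln(\delta^2\kappa)}.$$
*Consequently, (18) with $\gamma=0$ also holds for these methods and these inner solvers.*

**Proof.** We work in $\bigoplus_{j\ge0}\bigl(\mathbb Cv_j\oplus L^2(0,1)\bigr)$, where $\|v_j\|=1$. Let $\chi_j^u$ be the indicator of $(0,u)$ in the $j$th copy of $L^2$. Let $H$ equal $1$ on every $v_j$ and $\kappa$ on every copy of $L^2$.

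With $c=(1-\delta)s/2$, $h=\delta s$ and $v_{-1}=0$, define
$$Yv_j=c(v_{j-1}+v_{j+1})+h\chi_j^1,\qquad Yf=h\langle f,\chi_j^1\rangle v_j$$
for $f$ in the $j$th copy of $L^2$. Then $Y$ is real and self-adjoint, and $\|Y\|\le2c+h=s$. Put $S=H^{1/2}YH^{1/2}$ and $b=v_0$.

Let $\mathcal G(j,u)$ be the sum of all summands with index less than $j$, the line $\mathbb Cv_j$, and the functions in the $j$th copy supported in $(u,1)$. This space reduces $H$. If $\mathcal V\subset\mathcal G(j,u)$, then
$$\mathcal U\subset\mathcal G(j,u)\oplus\mathbb Cw_u,\qquad w_u=cv_{j+1}+\sqrt\kappa\,h\chi_j^u,\qquad\|w_u\|^2=c^2+\kappa h^2u.$$

The solver starts in the state $(j,u)=(0,1)$ and treats a request with tolerance $\eta$ as follows.

- If $\eta\|w_u\|\ge c$, it moves to the state $(j,u')$ with $\|w_{u'}\|=\eta\|w_u\|$.
- Otherwise, it moves to $(j+1,1)$.

It then returns $z=H^{-1}Pr$, where $P$ is the orthogonal projection onto the new space $\mathcal G$. In particular, $\mathcal V$ stays inside the current space $\mathcal G$.

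Write $r=g+aw_u$ with $g\in\mathcal G(j,u)$. The residual $(I-P)r$ is $aw_{u'}$ in the first case and zero in the second. Thus (3) holds. Also $z\in\mathcal G$, which gives (19).

For each increase of $j$, the tolerances used since the previous increase have a product less than $c/\|w_1\|$, and $c/\|w_1\|\le(\delta^2\kappa)^{-1/2}$. The final index therefore satisfies
$$j\le2D/\ln(\delta^2\kappa).$$

The equation $(I+iY)H^{1/2}x=e^{-i\theta}v_0$ gives $H^{1/2}x=\sum_lx_l(v_l-ih\chi_l^1)$, where
$$(1+h^2)x_l+ic(x_{l-1}+x_{l+1})=0\qquad(l\ge1).$$
The square-summable solution is $x_l=x_0(-ip)^l$ with $p=Q(2c/(1+h^2))$. By (5), $p\ge(1-\delta)^2q$. Since $\tilde x$ vanishes in all summands with index greater than $j$, its relative error is at least $p^{j+1}$.

Lemma 2.1 preserves (19) and supplies a finite system. The last assertion follows by taking $\delta=1/\ln\kappa$ and using the upper bounds in Theorem 4.2. ■

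**Remark 5.1.** The same construction applies to the real positive definite system $(H+S)x=b$ preconditioned by $H$, which is the setting of [11, 18]. The recurrence becomes
$$(1-h^2)x_l+c(x_{l-1}+x_{l+1})=0.$$
As $\delta\to0$, its decay ratio tends to $s/(1+\sqrt{1-s^2})$, the factor of exactly preconditioned conjugate gradients. So the lower bounds in (18) with $\gamma=0$ hold in that setting with this number in place of $q$.

Linearity of the inner solver does not remove the loss either.

**Theorem 5.2.** *Consider an IMS method with arbitrary scales, $m=0$ and a fixed tolerance $\eta$. Then Theorem 3.1 holds with $\kappa_2=1$ and with $D$ replaced by $\frac N2\ln(1+\eta^{-2})$, for answers of the form $z=B_\tau r$. Here $B_\tau$ is one fixed real matrix for each scale, and $\|I-(H+\tau S)B_\tau\|_2\le\eta$.*

**Proof.** Use the system (6) and the answers $(H+\tau S)^{-1}(r+\eta R_\tau r)$, where the real isometry $R_\tau$ is defined step by step. When the $k$th solve uses $\tau$, let $\mathcal Y$ be the orthogonal complement in $\mathcal U_{k-1}$ of the previous domain of $R_\tau$. Extend $R_\tau$ by mapping $\mathcal Y$ isometrically into $\mathcal E_k$.

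The answers to vectors in the previous domain already lie in $\mathcal V_{k-1}$. In Lemma 3.2 it is therefore enough to consider $r\in\mathcal Y$. The proof goes through with $\varrho_k=\eta^{-2}$ and with $R_k$ replaced by the contraction $R_\tau P_{\mathcal Y}$, where $P_{\mathcal Y}$ is the orthogonal projection onto $\mathcal Y$. Steps 1 and 2 of Theorem 3.1 then apply with $2D=\sum_k\ln(1+\varrho_k)$.

Finally, apply Lemma 2.1 with a space $\mathcal X$ containing $\mathcal V_N+\mathcal U_N$. Extend each $R_\tau$ by zero on the orthogonal complement of its domain, and put $B_\tau=(H+\tau S)^{-1}(I+\eta R_\tau)$. ■

**Remark 5.2.** Symmetry does remove the loss. If $B$ is real symmetric and $\|I-HB\|_2\le\eta$, then $I-H^{1/2}BH^{1/2}$ is symmetric and similar to $I-HB$. Its norm is thus at most $\eta$, and (17) holds with a tolerance independent of $\kappa$.

## 6. Conclusions

For the IMS methods without smoothing, the Euclidean residual test makes each digit of the solution cost asymptotically $\ln\kappa/(2\ln(1/q))$ inner digits in the worst case. The IGDSSOR method with a single scale already attains this cost. Within the class, the factor $\ln\kappa$ cannot be removed by more scales, Krylov acceleration, varying tolerances, or $\kappa^\gamma$ smoothing steps per digit with $\gamma<1/2$. It disappears for commuting matrices, for an energy-norm test, and for a symmetric linear inner solver that passes the test for every right-hand side.

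The lower bounds describe what (3), alone or together with (19) or linearity, can guarantee. They do not assert that the conjugate gradient method itself produces the worst-case answers. We have not treated Galerkin solvers with several scales, shifts by the identity, or methods that use inner solutions as right-hand sides.
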